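# A Short Proof of Admittance Privacy for Synthetic Voltage Phasor Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utility can produce voltage data for machine learning by drawing loads from a private log-normal model and solving AC power flow on its real feeder. Campbell et al. gave an explicit $(\varepsilon,\delta)$ guarantee that this release also hides the admittance matrix. Their proof compares surface densities on the power flow manifold and needs an admissibility condition $\alpha<1/4$ for a matrix series to converge. We give an elementary proof that works with the loads instead. Two load vectors that explain the same voltage on adjacent feeders satisfy one scalar identity per bus. This identity bounds the change in the load density, and its derivative, together with Hadamard's inequality, bounds the change in volume. The resulting $\varepsilon$ is no larger than the original one, and the admissibility condition is not needed.

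## I. Introduction

Data-driven tools for distribution grids need voltage records that obey the physics of a real feeder. Such records carry information about both the customers and the network. A differentially private (DP) load model protects the customers, because solving power flow on its samples is post-processing. The network needs a separate argument, since the solver reads the true admittance matrix.

### A. Load Randomness as Protection for the Network

Campbell, Zhang, Scaglione, Kerr, Chesler and Peisert supplied that argument in [1, Theorem 1]. They bound the privacy loss between two feeders that are close in Frobenius norm and can produce the same voltages. An analogous result for linear graph filters appeared earlier in [3].

The closest subsequent work is [2]. It uses untruncated loads, charges violations of the operating conditions to $\delta$, and makes several conventions of [1] explicit. Its proof is a condensed form of the one in [1], and we know of no other. Both split the loss into a load-density term and a Jacobian term, and most of the machinery goes into the second.

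### B. From Voltage Densities to Load Pairs: One Identity, Used Twice

We study the map that takes a load on one feeder to the load giving the same voltage on the other. Subtracting the two power flow equations shows how far this map moves each coordinate. Differentiating the difference shows that, after diagonal scaling, each row of its Jacobian is close to a row of the identity. Hadamard's inequality then bounds the determinant from above. The two feeders play symmetric roles, so the same estimate applied to the inverse bounds it from below. Table I compares the arguments.

**Table I. The two proofs.**

| | [1], [2] | This paper |
|---|---|---|
| Likelihood ratio | Surface densities and Gram determinants | Change of variables in $\mathbb R^n$ |
| Jacobian term | Perturbed $2n\times2n$ inverse, thin SVD, compression, matrix-logarithm series | Hadamard's inequality |
| Its bound | $T\sqrt n\,\alpha(2+\alpha)/(2-8\alpha)$ for $\alpha<1/4$ | $T\sqrt{n/2}\,\alpha$ for all $\alpha$ |
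| Gaussian tail | Cited, for untruncated loads | Proved, allowing truncation |

Several ingredients are borrowed. Comparing the two noise vectors that explain one output is the method used for objective perturbation by Chaudhuri, Monteleoni and Sarwate [4]. The two-term split, the real part of our identity and the main estimates for the density term come from [1]. Hadamard's inequality is a standard tool for determinants near the identity; see [5]. The tail threshold is that of Laurent and Massart [6]. We claim no novelty for the two supporting lemmas.

### C. Contributions

- **An elementary proof.** We derive the guarantees of [1] and [2] without using any lemma from either paper.
- **No admissibility condition.** The Jacobian term is at most linear in $\alpha$, for every $\alpha$.
- **Exact supporting estimates.** The Kron bound holds beyond first order, and the tail bound applies to truncated loads.

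## II. System Model

We use the model of [1]. Unmarked norms are Euclidean norms of vectors and operator norms of matrices. Primes refer to a second feeder on the same buses.

### A. Kron Reduction

Let $Y_{\rm full}$ be the complex symmetric admittance matrix, with the slack bus removed. The remaining buses form a set $\mathcal R$ of $n$ retained buses and a set $\mathcal Z$ of zero-injection buses, with $Y_{\mathcal{ZZ}}$ invertible. The reduced matrix and the amplification factor are

$$
Y=Y_{\mathcal{RR}}-Y_{\mathcal{RZ}}Y_{\mathcal{ZZ}}^{-1}Y_{\mathcal{ZR}},
\qquad
\kappa(Y_{\rm full})=\bigl(1+\|Y_{\mathcal{RZ}}\|\,\|Y_{\mathcal{ZZ}}^{-1}\|\bigr)^2 .
$$

**Lemma 1.** *If $\kappa(Y_{\rm full})$ and $\kappa(Y'_{\rm full})$ are at most $\kappa_{\rm Kron}$, then*

$$
\|Y-Y'\|_F\le\kappa_{\rm Kron}\|Y_{\rm full}-Y'_{\rm full}\|_F. \tag{1}
$$

Appendix A contains the proof.

### B. AC Power Flow

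An active load $p_k$ at bus $k$ draws complex power $u_kp_k$, where $u_k=1+j\tan\theta_k$ is fixed by the power factor. At time $t\in[T]$ the voltage $v\in\mathbb C^n$ satisfies

$$
F_{Y,t}(v):=\operatorname{diag}(v)\,\overline{(Yv+b)}-s^g_t(v)=-\operatorname{diag}(u)\,p. \tag{2}
$$

As in [1], [2], the slack offset $b$ and the public generation $s_t^g$ are the same for both feeders. The entry $[s^g_t(v)]_k$ is continuously differentiable and depends on $v$ only through $|v_k|$, which allows volt-var control. Taking real parts in (2) recovers the load from the voltage: $p=-\operatorname{Re}F_{Y,t}(v)$.

### C. Load Model

The buses are divided into classes $\mathcal C_1,\dots,\mathcal C_L$. For $k\in\mathcal C_\ell$, the vector $\xi_k=(\log p_{kt})_{t\in[T]}$ has law $\mathcal N(\mu^{(\ell)},\Sigma^{(\ell)})$ with $\Sigma^{(\ell)}\succ0$, independently across buses.

To allow truncation, we condition each $p_t=(p_{kt})_k$ to lie in a product $\Omega\subseteq(0,\infty)^n$ of nondegenerate intervals. The interval of bus $k\in\mathcal C_\ell$ is assumed to contain the medians $\exp(\mu^{(\ell)}_t)$. The choice $\Omega=(0,\infty)^n$ gives the law used in the proofs of [1], [2]. The box $\mathcal B$ with sides $[p^{(\ell)}_{\min},p^{(\ell)}_{\max}]$ gives the sampler of [1, Algorithm 1].

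Stack the whitened vectors $z_k=(\Sigma^{(\ell)})^{-1/2}(\xi_k-\mu^{(\ell)})$ into $z\in\mathbb R^{nT}$. The load density on $\Omega^T$ is

$$
f(p_{1:T})\ \propto\ e^{-\|z\|^2/2}\prod_{k,t}p_{kt}^{-1}. \tag{3}
$$

### D. Operating Conditions

Let $\mathcal S_0=\{v: V_{\min}\le|v_k|\le V_{\max}\text{ for all }k\}$, where $V_{\min}>0$. We write $D$ for the real derivative.

**Assumption 1.** *For each feeder and each $t$, the solver returns a $C^1$ solution $v=G_{Y,t}(p)$ of (2) for $p\in\Omega$. Whenever this solution lies in $\mathcal S_0$,*

$$
\|w\|\le m_\star\,\bigl\|\operatorname{diag}(v)^{-1}DF_{Y,t}(v)\,w\bigr\|\qquad\text{for all }w\in\mathbb C^n. \tag{4}
$$

The constant $\|\tilde M^{-1}\|_\star$ of [1] is a valid $m_\star$. Indeed, their normalized Jacobian $\tilde M$, or $\tilde M_{\rm eff}$ under volt-var control, sends $(w,\bar w)$ to $(y,\bar y)$, where $y$ is the vector on the right of (4).

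## III. Privacy Preliminaries

### A. Mechanism and Threat Model

The fitted load model is held fixed. The mechanism draws $p_{1:T}$ from (3) and publishes $v_t=G_{Y,t}(p_t)$ for $t\in[T]$. The adversary may know everything except the drawn loads and which of two adjacent feeders was used.

### B. Differential Privacy and Adjacency

**Definition 1** ([1]). Two feeders are *$r$-adjacent* if $\|Y_{\rm full}-Y'_{\rm full}\|_F<r$ and $G_{Y,t}(\Omega)=G_{Y',t}(\Omega)$ for every $t$.

**Definition 2** ([7], as used in [1]). Let $P_Y$ be the law of the release and let $\Lambda=\log(dP_Y/dP_{Y'})$. The mechanism is *$(\varepsilon,\delta)$-probabilistically DP* (PDP) if $P_Y(|\Lambda|>\varepsilon)\le\delta$ for every adjacent pair.

Fix an adjacent pair, and let $p'_t$ be the load that produces $v_t$ under $Y'$. The *operating event* is

$$
\mathcal E=\bigl\{v_t\in\mathcal S_0\ \text{and}\ p_t,p'_t\in\mathcal B\ \text{for all }t\bigr\}.
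$$

The operating conditions of [1] make $\mathcal E$ certain. In [2] it fails with probability at most a parameter $\delta_{\mathcal E}$.

## IV. Privacy Analysis

Put $\Delta=Y-Y'$ and let $r_k$ be the norm of row $k$ of $\Delta$. By Lemma 1,

$$
\sum_k r_k^2\le\rho^2,\qquad \rho:=\kappa_{\rm Kron}\,r. \tag{5}
$$

Let $d_{\max}$ bound the number of positions in any row at which $Y$ or $Y'$ is nonzero. The remaining constants are those of [1]:

$$
d_\ell=\frac{V_{\max}^2\sqrt{d_{\max}}}{p^{(\ell)}_{\min}},\qquad
\gamma^{(\ell)}=\sum_{t,t'}\bigl|[(\Sigma^{(\ell)})^{-1}]_{tt'}\bigr|,\qquad
\bar\psi^2=\rho^2\sum_\ell d_\ell^2\gamma^{(\ell)},
$$

$$
C_\star=\sqrt2\Bigl(1+\frac{\sqrt n\,V_{\max}}{V_{\min}}\Bigr),\qquad
\alpha=m_\star C_\star\rho,
$$

$$
\tau(\delta)^2=nT+2\sqrt{nT\log(1/\delta)}+2\log(1/\delta).
$$

### A. The Log-Likelihood Ratio in Load Coordinates

By adjacency, the map

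$$
H_t:=G_{Y',t}^{-1}\circ G_{Y,t}=-\operatorname{Re}F_{Y',t}\circ G_{Y,t}
$$

is a $C^1$ bijection of $\Omega$ that sends $p_t$ to $p_t'$. Exchanging the feeders shows that its inverse is also $C^1$.

Apply $G_{Y,t}^{-1}$ to each published voltage. This relabelling is invertible, so it preserves the likelihood ratio. Under $Y$ it returns the drawn loads, with density $f$. Under $Y'$ it returns their images under the maps $H_t^{-1}$, whose density at $p_{1:T}$ is $f(p'_{1:T})\prod_t|\det DH_t(p_t)|$. Hence, almost surely,

$$
\Lambda=\underbrace{\log\frac{f(p_{1:T})}{f(p'_{1:T})}}_{\text{Term I}}
-\underbrace{\sum_{t=1}^T\log|\det DH_t(p_t)|}_{\text{Term II}}. \tag{6}
$$

Now subtract the two instances of (2) at their common voltage. Generation and the slack offset cancel. With the time index suppressed, this leaves

$$
\boxed{\,u_k\,(p'_k-p_k)=v_k\,\overline{[\Delta v]_k}\,}\qquad k\in[n]. \tag{7}
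$$

### B. Term I: Change in Density

Identity (7) shows that each load moves only a little, which controls the density ratio.

**Proposition 1.** *On $\mathcal E$,*

$$
|\mathrm{Term\ I}|\le\bar\psi\|z\|+\tfrac12\bar\psi^2+T\rho\sum_\ell d_\ell\sqrt{|\mathcal C_\ell|}.
$$

Appendix B contains the proof.

### C. Term II: Change in Volume

The derivative of (7) controls $DH_t$ one row at a time.

**Proposition 2.** *On $\mathcal E$, for every value of $\alpha$,*

$$
|\mathrm{Term\ II}|\le T\sqrt{n/2}\;\alpha .
$$

Appendix C contains the proof. Only $\|z\|$ is random in these two bounds, and estimating its tail gives the guarantee.

**Theorem 1.** *In the model of Section II, for every $r$-adjacent pair and every $\delta\in(0,1)$,*

$$
P_Y(|\Lambda|>\varepsilon_0)\le\delta+P_Y(\mathcal E^c),
$$

*where*

$$
\varepsilon_0=\bar\psi\,\tau(\delta)+\tfrac12\bar\psi^2+T\rho\sum_\ell d_\ell\sqrt{|\mathcal C_\ell|}+T\sqrt{n/2}\;\alpha. \tag{8}
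$$

*If $\alpha<1/4$, then $\varepsilon_0\le\varepsilon:=B+\bar\psi\,\tau(\delta)$, where*

$$
B=\frac{T\sqrt n\,\alpha(2+\alpha)}{2(1-4\alpha)}+\tfrac12\bar\psi^2
+\rho\sum_\ell d_\ell\sqrt{\gamma^{(\ell)}|\mathcal C_\ell|}\,\sqrt{\mathbf 1^\top\Sigma^{(\ell)}\mathbf 1}. \tag{9}
$$

*In particular, the mechanism is $(\varepsilon,\delta)$-PDP when $\mathcal E$ is certain, which is [1, Theorem 1]. It is $(\varepsilon,\delta+\delta_{\mathcal E})$-PDP in the setting of [2, Theorem 1].*

Appendix D contains the proof. The pole of (9) at $\alpha=1/4$ therefore comes from the series estimate and does not reflect a loss of privacy. At $\alpha=0.2$, for example, the Jacobian contribution falls from $1.1\,T\sqrt n$ to less than $0.15\,T\sqrt n$.

**Remark 1 (Relation to the hypotheses of [1]).** We made three conventions explicit. Each justifies a step that the original proof also takes.

1. The degree $d_{\max}$ refers to both feeders, as in [2]. The proof in [1] applies it to the rows of $\Delta$.
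2. The factor $\kappa_{\rm Kron}$ covers both feeders. In [1] it is computed at one feeder, and (1) is stated to first order and then used as exact. Our proof needs only (5), so it holds with their factor whenever their inequality does.
3. A truncation box contains the median loads. This is no restriction on the untruncated law with which [1] and [2] compute.

These conventions lose no case of the theorem as printed. Its Assumption 1(ii) constrains the implied loads on all of $\mathcal S_0$, which is much more than we require. Appendix E settles that literal version without any of the three.

**Remark 2 (Partially shared supports).** The argument is local. Suppose only that $G_{Y,t}(O_t)=G_{Y',t}(O'_t)$ for some open sets $O_t,O'_t\subseteq\Omega$. Then (6) and (7) hold whenever $p_t\in O_t$ for all $t$. Theorem 1 remains valid once this requirement is added to $\mathcal E$.

## V. Conclusion

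The admittance guarantee for synthetic voltage release follows from the difference of two power flow equations, its derivative, and a Gaussian tail bound. Working with loads removes the surface geometry. Bounding both the Jacobian and its inverse removes the admissibility condition. The requirement that adjacent feeders share their voltage support remains restrictive, and we make no claim that a given switching operation satisfies it.

## References

[1] A. Campbell, C. Zhang, A. Scaglione, E. Kerr, M. Chesler, and S. Peisert, "Differentially private synthetic voltage phasor release for distribution grids," arXiv:2605.02390, 2026.

[2] A. Campbell, C. Zhang, A. Scaglione, and S. Peisert, "Differentially private synthetic voltage phasor release via power-flow propagation of loads," arXiv:2612.17654, 2026.

[3] A. Campbell, A. Scaglione, H. Liu, V. Elvira, S. Peisert, and D. Arnold, "Differential privacy of network parameters from a system identification perspective," arXiv:2509.20460, 2025.

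[4] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *J. Mach. Learn. Res.*, vol. 12, pp. 1069–1109, 2011.

[5] R. P. Brent, J. H. Osborn, and W. D. Smith, "Bounds on determinants of perturbed diagonal matrices," arXiv:1401.7084, 2014.

[6] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, no. 5, pp. 1302–1338, 2000.

[7] A. Machanavajjhala, D. Kifer, J. Abowd, J. Gehrke, and L. Vilhuber, "Privacy: Theory meets practice on the map," in *Proc. IEEE ICDE*, 2008, pp. 277–286.

[8] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013, Section 7.8.

## Appendix

### A. Supporting Lemmas

*Proof of Lemma 1.* Let

$$
E=\begin{pmatrix}I\\-Y_{\mathcal{ZZ}}^{-1}Y_{\mathcal{ZR}}\end{pmatrix},
\qquad\text{so that}\qquad
Y_{\rm full}E=\begin{pmatrix}Y\\0\end{pmatrix},
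$$

and define $E'$ in the same way. Then $E^\top Y'_{\rm full}E'=Y'$ and, by symmetry, $E^\top Y_{\rm full}E'=Y$. Thus

$$
Y-Y'=E^\top(Y_{\rm full}-Y'_{\rm full})E'.
$$

Both outer factors have operator norm at most $\sqrt{\kappa_{\rm Kron}}$. ∎

**Lemma 2.** *Let $z$ be a standard Gaussian vector in $\mathbb R^\nu$, conditioned on a convex set $K$ of positive volume that contains $0$. For $x>0$,*

$$
\Pr\bigl(\|z\|^2>\nu+2\sqrt{\nu x}+2x\bigr)\le e^{-x}.
$$

*Proof.* Put $a=\sqrt{x/\nu}$ and $\lambda=1+2a+2a^2\le e^{2a}$, so the threshold is $\nu\lambda$. Since $K/\sqrt\lambda\subseteq K$, the substitution $z=\sqrt\lambda\,y$ gives

$$
\mathbb E\,e^{(1-1/\lambda)\|z\|^2/2}
=\lambda^{\nu/2}\,\frac{\int_{K/\sqrt\lambda}e^{-\|y\|^2/2}\,dy}{\int_K e^{-\|y\|^2/2}\,dy}\le e^{\nu a}.
$$

By Markov's inequality the probability is at most $e^{\nu a-\nu(\lambda-1)/2}=e^{-\nu a^2}=e^{-x}$. ∎

### B. Proof of Proposition 1

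Let $k\in\mathcal C_\ell$ and $\eta_{kt}=\log(p'_{kt}/p_{kt})$. Row $k$ of $\Delta$ has at most $d_{\max}$ nonzero entries, and $|u_k|\ge1$. So (7) gives $|p'_{kt}-p_{kt}|\le V_{\max}^2\sqrt{d_{\max}}\,r_k$. Both loads are at least $p^{(\ell)}_{\min}$, and therefore $|\eta_{kt}|\le d_\ell r_k$.

Let $z'$ be the whitened vector of $p'_{1:T}$. By (5) and Cauchy–Schwarz,

$$
\|z'-z\|^2=\sum_\ell\sum_{k\in\mathcal C_\ell}\eta_k^\top(\Sigma^{(\ell)})^{-1}\eta_k
\le\sum_\ell\gamma^{(\ell)}d_\ell^2\sum_{k\in\mathcal C_\ell}r_k^2\le\bar\psi^2,
$$

$$
\sum_{k,t}|\eta_{kt}|\le T\rho\sum_\ell d_\ell\sqrt{|\mathcal C_\ell|}.
$$

The claim follows because (3) gives

$$
\mathrm{Term\ I}=\langle z,z'-z\rangle+\tfrac12\|z'-z\|^2+\sum_{k,t}\eta_{kt}. \qquad ∎
$$

### C. Proof of Proposition 2

Fix $t$ and suppress it. Let $W=\operatorname{diag}(|u_k/v_k|)$. Move $p$ in a direction $x\in\mathbb R^n$, and let $w=DG_Y(p)x$ and $x'=DH(p)x$ be the resulting velocities of $v$ and $p'$.

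*Step 1: Differentiate.* Equation (2), for each of the two feeders, gives

$$
DF_Y(v)w=-\operatorname{diag}(u)x,\qquad DF_{Y'}(v)w=-\operatorname{diag}(u)x'.
$$

Hence, by (4),

$$
\|w\|\le m_\star\min\{\|Wx\|,\|Wx'\|\}. \tag{10}
$$

Differentiating (7) and dividing by $v_k$ gives

$$
\bigl|[Wx'-Wx]_k\bigr|
=\Bigl|\overline{[\Delta w]_k}+\frac{w_k}{v_k}\,\overline{[\Delta v]_k}\Bigr|
\le r_k\Bigl(1+\frac{\sqrt n\,V_{\max}}{V_{\min}}\Bigr)\|w\|. \tag{11}
$$

*Step 2: Bound the rows.* Put $A=W\,DH(p)\,W^{-1}$ and $c=m_\star C_\star/\sqrt2$. With $y=Wx$, inequalities (10) and (11) say that

$$
\bigl|[Ay-y]_k\bigr|\le c\,r_k\min\{\|y\|,\|Ay\|\}\qquad\text{for all }y\in\mathbb R^n.
$$

The bound by $\|y\|$ shows that row $k$ of $A-I$ has norm at most $cr_k$. The matrix $A$ is invertible because $H$ has a $C^1$ inverse. Substituting $A^{-1}y$ for $y$ in the bound by $\|Ay\|$ shows the same for row $k$ of $A^{-1}-I$.

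Hadamard's inequality [8] states that the absolute determinant of a square matrix is at most the product of the Euclidean norms of its rows. Applying it to $A$ and to $A^{-1}$, we obtain

$$
|\det DH(p)|^{\pm1}=|\det A^{\pm1}|\le\prod_k(1+cr_k)\le e^{c\sqrt n\,\rho}=e^{\sqrt{n/2}\,\alpha}.
$$

Take logarithms and sum over $t$. ∎

### D. Proof of Theorem 1

By (6) and the two propositions, $|\Lambda|\le\varepsilon_0$ on $\mathcal E\cap\{\|z\|\le\tau(\delta)\}$. Under $Y$, the vector $z$ is a standard Gaussian conditioned on an affine image of a product of intervals. This set is convex, and it contains $0$ because $\Omega$ contains the medians. Lemma 2 with $\nu=nT$ and $x=\log(1/\delta)$ gives $\Pr(\|z\|>\tau(\delta))\le\delta$, which proves the first claim.

To compare (8) with (9), note that $(2+\alpha)/(2(1-4\alpha))\ge1$ for $0\le\alpha<1/4$. Also, by Cauchy–Schwarz,

$$
T^2=(\mathbf 1^\top\mathbf 1)^2
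\le\bigl(\mathbf 1^\top(\Sigma^{(\ell)})^{-1}\mathbf 1\bigr)\bigl(\mathbf 1^\top\Sigma^{(\ell)}\mathbf 1\bigr)
\le\gamma^{(\ell)}\,\mathbf 1^\top\Sigma^{(\ell)}\mathbf 1 .
$$

Thus $\varepsilon_0\le\varepsilon$, term by term. ∎

### E. The Loading Envelope of [1], Read Literally

This appendix supports Remark 1 and is not used in the proof of Theorem 1.

As printed, the mechanism of [1] samples from $\Omega=\mathcal B$ and returns voltages in $\mathcal S_0$. Its Assumption 1(ii) requires the implied load $-\operatorname{Re}F_{Y,t}(v)$ to lie in $\mathcal B$ for *every* $v\in\mathcal S_0$, whatever the phases. We show that adjacent feeders then have $Y=Y'$. Hence $\Lambda=0$, and the printed guarantee holds regardless of the conventions in Remark 1.

Fix $t$ and buses $i\ne k$. Let $v=G_{Y,t}(p)$ and $\zeta_{ki}=v_k\overline{Y_{ki}v_i}$. Rotating the phase of $v_i$ stays within $\mathcal S_0$, and it changes the implied load at $k$ only through the term $-\operatorname{Re}\zeta_{ki}$. If $p_k$ is at its lower limit, no rotation can decrease that load, so $\zeta_{ki}$ is real and nonnegative. At the upper limit it is real and nonpositive.

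Keep $p_k$ at its lower limit and put $p_i$ at each of its limits in turn. The product $\zeta_{ki}\zeta_{ik}=|v_kv_i|^2\,\overline{Y_{ki}}^{\,2}$ is nonnegative in one case and nonpositive in the other, so $Y_{ki}=0$. The same reasoning applies to $Y'$, and therefore $\Delta$ is diagonal.

Identity (7) now reads $p'_k-p_k=|v_k|^2\,\overline{\Delta_{kk}}/u_k$. Since $p'\in\mathcal B$, the left side is nonnegative at the lower limit of $p_k$ and nonpositive at the upper limit. Thus $\Delta_{kk}=0$. ∎

This is why we impose the load limits only at the voltages actually released, through the event $\mathcal E$, as [2] also does.
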